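# Exactly Optimal Ranking of Rasch Test Items for Concentrated Ability Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether a bank of Rasch items with known difficulties can be put in one order so that, for every $q$, the first $q$ items form the best test of length $q$. A test is scored by the geometric or harmonic mean of its Fisher information over the class. These criteria are not additive over items, so the best tests of different lengths need not be nested. We prove that they are nested for every bank when the ability density satisfies a convexity condition, and that a simple greedy rule finds them. For the geometric mean, the condition covers normal abilities with variance at most $4/3$. Under a weaker condition, which covers variance at most $2$, the same rule needs at most one extra item. Both conditions are sharp for symmetric generalized logistic abilities: below the first threshold an exactly optimal ranking can fail to exist, and below the second every ranking can be forced to use a constant fraction of extra items. For normal abilities with variance at most $4/3$, the ranking also maximizes the mutual information between ability and responses, up to an error that decays exponentially in that information.**

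## I. Introduction

An instructor with a calibrated item bank would like a single ranked list, from which a test of any length can be taken off the top. Vats, Lan, Studer, and Baraniuk [1] analyzed such a list under the Rasch model [2]. Their algorithm, Rank-Rasch, sorts the items by the distance between difficulty and mean ability. For symmetric unimodal abilities, they showed that in large classes it reproduces, with high probability, the ranking by the entropy of each item's responses given the abilities.

That criterion assigns a separate score to each item, so an optimal ranking exists automatically. The precision of a test behaves differently. A second hard item is worth less once a first has been included, and an easy item is worth more. Selecting the best $q$ items becomes a combinatorial problem, and its solutions for different $q$ may be incompatible. The basic question is therefore whether an optimal ranking exists at all.

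Existing methods do not answer this question. Test assembly usually treats one length at a time by integer programming [3]. Recent work on questionnaires and language-model benchmarks uses search heuristics and greedy selection [4], [5]. For mutual information, submodularity guarantees that greedy selection attains a fraction $1-1/e$ of the optimum [6], [7]. Since mutual information grows logarithmically in $q$, this guarantee allows the loss of a power of the test length.

The closest theory concerns approximate designs, in which items can be repeated and divided. Graßhoff, Holling, and Schwabe [8] studied Bayesian designs for the Rasch model under uniform, normal, and logistic weights, including the optimality of a single difficulty. Braess and Dette [9] showed that the number of support points can be unbounded as the prior spreads. When the supply of each design point is limited, Wynn [10] and Fedorov [11] characterized optimal designs through level sets of a sensitivity function. We use that characterization in one step. To our knowledge, none of these works gives exactly optimal subsets of a finite bank, or subsets that are nested across lengths.

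Our main contribution is to show that, for sufficiently concentrated ability distributions, both are obtained by growing an interval in the sorted bank. The result holds for every bank and every length. For the geometric-mean criterion it includes the standard normal distribution. We also prove a converse, and we compute the worst-case loss of Rank-Rasch for symmetric distributions that satisfy our weaker condition.

Section II defines the model and the criteria. Section III gives the algorithm. Section IV states the optimality theorem and its converse. Section V compares the algorithm with Rank-Rasch and treats mutual information. Section VI concludes, and the Appendix contains the proofs.

## II. The Rasch Model

The bank has $Q$ items with difficulties $\mu_1,\dots,\mu_Q$. A student's ability $a$ has density $f$, and $\mathbb E$ denotes expectation over $a$. Given $a$, the responses $Y_i\in\{0,1\}$ are independent, with

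$$P(Y_i=1\mid a)=\frac1{1+e^{-(a-\mu_i)}}.$$

The Fisher information of an item of difficulty $\mu$, and that of a nonempty test $S\subseteq\{1,\dots,Q\}$, are

$$k_\mu(a)=k(a-\mu),\qquad J_S(a)=\sum_{i\in S}k_{\mu_i}(a),\qquad\text{where } k(a)=\frac1{4\cosh^2(a/2)}.$$

We use two standard criteria, indexed by $p\in\{0,1\}$:

$$\omega_0(S)=\exp\big(\mathbb E\log J_S(a)\big),\qquad \omega_1(S)=\frac1{\mathbb E[1/J_S(a)]}.\tag{1}$$

Maximizing $\omega_0$ is Bayesian $D$-optimality. Theorem 4 ties it to the mutual information between $a$ and the responses. Maximizing $\omega_1$ minimizes the class average of the squared standard error $1/J_S(a)$. Both criteria double when every item is duplicated, so their ratios can be read as ratios of test lengths.

## III. Ranking Items by Growing a Window

For $\nu>0$ and a function $F\ge0$ of the ability, define

$$F^{[\nu]}=\left(\frac{k^\nu}{F}\right)^{1/(2\nu)},\tag{2}$$

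with value $+\infty$ where $F=0$. We regard $F^{[\nu]}$ as a function of $t=\tanh(a/2)\in(-1,1)$. This variable is an affine function of the probability of solving an item of difficulty zero. We make two assumptions.

(A1) The difficulties are known, and $\mu_1<\dots<\mu_Q$.

(A2) The density $f$ belongs to the class $\mathcal C(\nu)$, meaning that $f^{[\nu]}$ is convex in $t$. Each result specifies a value $\nu\ge1$.

Assumption (A2) is a power-concavity condition of the kind studied by Borell [12]. It does not require symmetry. For smooth positive $f$, it says that $U=f^{-1/(2\nu)}$ satisfies $U''\ge U/4$ as a function of $a$. The class $\mathcal C(\nu)$ contains:

- every smooth density with $(\log f)''\le-\nu/2$, including normal densities with variance $\sigma^2\le2/\nu$;
- logistic and Laplace densities with scale at most $1/\nu$;
- the generalized logistic densities $f\propto k^\beta$ with $\beta\ge\nu$.

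Call a set $[l,r]=\{l,l+1,\dots,r\}$ a *window*. The algorithm is as follows.

> **Rank-Window**
>
> Step 1. Rank first an item $i$ that maximizes $\omega_p(\{i\})$.
>
> Step 2. If the items ranked so far form $[l,r]$, rank next whichever of the available items $l-1$ and $r+1$ gives the enlarged test the greater value of $\omega_p$. Repeat until all items are ranked. Any rule may be used to resolve ties.

After sorting, Rank-Window evaluates at most $3Q$ one-dimensional integrals. We write $G_q$ for its first $q$ items.

## IV. Optimality of Rank-Window

### A. Main Theoretical Result

Call a ranking *exactly optimal* if, for every $q$, its first $q$ items maximize $\omega_p$ among all tests with $q$ items.

**Theorem 1.** *Let $p\in\{0,1\}$, and let the bank satisfy (A1).*

*(i) If $f\in\mathcal C\big(\tfrac32(1+p)\big)$, then Rank-Window is exactly optimal:*

$$\omega_p(G_q)=\max_{|S|=q}\omega_p(S),\qquad q=1,\dots,Q.$$

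*(ii) If $f\in\mathcal C(1+p)$, then it needs at most one extra item:*

$$\omega_p(G_{q+1})\ge\max_{|S|=q}\omega_p(S),\qquad q=1,\dots,Q-1.$$

The proof shows that the best windows of successive lengths are nested, and then compares arbitrary tests with windows. The main step is an exchange inequality. Under the assumption of (i), a test that skips an item is strictly improved by substituting that item for one of its neighbors in the test.

**Remark 1.** In case (i), the proof shows that every optimal test is contained in every optimal test with one more item. Ordinary greedy selection over the whole bank is therefore exactly optimal as well.

**Remark 2.** Equal difficulties can be separated by a small perturbation. Some ranking recurs as the perturbation tends to zero, and by continuity it has the guarantees of Theorem 1 for the original bank.

**Remark 3.** The exchange inequality remains valid if a prior precision, or the information of some compulsory items, is added to $J_S$. In case (i), the best test of each length is then still a window of the optional items. We do not claim nesting for these modified criteria.

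**Remark 4.** Rasch likelihoods are log-concave, so the condition $(\log f)''\le-\nu/2$ passes to every posterior. Students with the same score on the same earlier items share a posterior. Under this condition, Theorem 1 can therefore be applied to each such group and each batch in a batch-adaptive scheme like that of [1].

### B. When No Optimal Ranking Exists

The next result applies to all rankings, however they are computed. Assume $\mathbb E|a|<\infty$ if $p=0$, and $\mathbb Ee^{|a|}<\infty$ if $p=1$. Let $m\in\mathbb R$ be the unique difficulty that maximizes $\omega_p$ for a one-item test, and set

$$\kappa=\frac{\mathbb E[k_m^{1-p}]}{\mathbb E[k_m^{-p}]}.$$

**Theorem 2.** *Under these moment assumptions, the following hold.*

*(i) If $\kappa<(3+p)/(16+4p)$, then some bank of three items has no exactly optimal ranking.*

*(ii) If $\kappa<1/6$, then there is $c>0$ with the following property. For every $n$, there is a bank on which every ranking has a length $q\ge n$ such that its first $\lfloor(1+c)q\rfloor$ items have smaller $\omega_p$ than the best $q$ items.*

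For $f\propto k^\beta$ with $\beta>p$, a beta integral gives $\kappa=(\beta-p)/(4(\beta-p)+2)$. The thresholds in Theorems 1 and 2 then coincide.

**Corollary 1.** *Let $f\propto k^\beta$ with $\beta>p$. Over all banks and lengths, the worst-case number of extra items needed by the best ranking is*

- *zero if $\beta\ge\frac32(1+p)$;*
- *one if $1+p\le\beta<\frac32(1+p)$;*
- *unbounded, and at least a fixed fraction of the length, if $\beta<1+p$.*

**Remark 5.** For normal abilities, the sufficient and necessary conditions do not meet. Table I gives both. Uniform densities do not satisfy (A2).

**TABLE I. Normal abilities with variance $\sigma^2$. Starred values are approximate numerical solutions of $\kappa=3/16$ and $\kappa=1/6$.**

| Conclusion | $p=0$ | $p=1$ |
|---|---|---|
| Rank-Window is exactly optimal | $\sigma^2\le4/3$ | $\sigma^2\le2/3$ |
| Some bank has no exactly optimal ranking | $\sigma^2>1.72^*$ | $\sigma^2>2\log(3/2)$ |
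| One extra item always suffices | $\sigma^2\le2$ | $\sigma^2\le1$ |
| A constant fraction of extra items can be necessary | $\sigma^2>2.85^*$ | $\sigma^2>2\log2$ |

## V. Consequences

### A. Performance of Rank-Rasch

Let $R_q$ consist of $q$ items with the smallest $|\mu_i|$, as selected by Rank-Rasch.

**Theorem 3.** *Let $f\in\mathcal C(1)$ be symmetric about zero. Then*

$$\sup_{\text{banks},\,q}\ \frac{\max_{|S|=q}\omega_0(S)}{\omega_0(R_q)}=\exp\big(\mathbb E\log\cosh a\big).$$

For standard normal abilities, this factor is about $1.45$. The corresponding factor for Rank-Window is $1$.

### B. Mutual Information

Let $I(S)$ be the mutual information, in nats, between $a$ and $(Y_i)_{i\in S}$.

**Theorem 4.** *Let $a$ be normal with variance $\sigma^2$. There is a constant $C$, depending only on $\sigma$, such that every nonempty test satisfies*

$$1+\sigma^2\omega_0(S)\le e^{2I(S)}\le C+\sigma^2\omega_0(S).\tag{3}$$

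*If $\sigma^2\le4/3$ and Rank-Window is run with $p=0$, then for every bank satisfying (A1) and every $q$,*

$$\max_{|S|=q}I(S)\le I(G_q)+Ce^{-2I(G_q)}.\tag{4}$$

*If $\sigma^2\le2$ and $q<Q$, the same holds with $G_{q+1}$ in place of $G_q$.*

**Remark 6.** If the difficulties in $G_q$ lie in a fixed bounded interval, the error in (4) is $O(1/q)$. The two bounds in (3) are applications of known entropy inequalities [13]–[15]. The optimality statement (4) rests on Theorem 1.

## VI. Conclusion

For ability densities in the classes of Theorem 1, one ordering of a Rasch item bank solves the selection problems (1) at all lengths, either exactly or with one extra item. Theorem 2 shows that some restriction on the spread of abilities is unavoidable. The exact thresholds for normal abilities remain open. So does the question of whether mutual information itself admits an exactly optimal ranking.

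## Appendix

Put $\Psi_0(v)=\log v$ and $\Psi_1(v)=1-1/v$. Maximizing $\omega_p$ is equivalent to maximizing

$$\Phi(S)=\mathbb E\Psi_p(J_S).$$

We will use the identity

$$\Psi_p(U)-\Psi_p(V)=\frac{U-V}{L_p(U,V)},\qquad L_0(U,V)=\int_0^1U^sV^{1-s}\,ds,\quad L_1(U,V)=UV.\tag{5}$$

If $x<y$, then $k_x/k_y$ is decreasing in $a$ and equals $1$ at $(x+y)/2$. Hence, for $x<y<z$, at each ability we have

$$k_z>k_y\ \Rightarrow\ k_y>k_x,\qquad\qquad k_x>k_y\ \Rightarrow\ k_y>k_z.\tag{6}$$

### A. A Three-Item Inequality

Call a positive function $F$ *admissible of degree $\nu$* if $F^{[\nu]}$ is concave in $t$. Call it *strictly admissible* if $F^{[\nu]}$ is strictly concave.

**Lemma 1.** *Each $k_\mu$ is admissible of degree $1$, and $k_x+k_y$ is strictly admissible of degree $1$ for $x\ne y$. Positive constants are admissible of every degree. Admissibility is preserved by:*

- *sums, positive mixtures, and maxima of functions of the same degree;*
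- *positive powers, which multiply the degree by the exponent;*
- *products, which add the degrees.*

*A sum or product is strict if one of its terms is strict. Powers, mixtures, and maxima of strict functions are strict.*

*Proof.* We have

$$k_\mu^{[1]}=\cosh(\mu/2)-t\sinh(\mu/2),\qquad 1^{[\nu]}=\tfrac12\sqrt{1-t^2}.$$

Under the transform (2), a power leaves the transform unchanged, a product becomes a weighted geometric mean, and a maximum becomes a minimum. A sum corresponds to the map $(u,v)\mapsto(u^{-2\nu}+v^{-2\nu})^{-1/(2\nu)}$, and a mixture to its integral version.

All these operations are concave and nondecreasing, and all except the minimum are strictly increasing. The map for a sum is strictly concave along lines that miss the origin. Since $k_x^{[1]}$ and $k_y^{[1]}$ are affine and not proportional, $k_x+k_y$ is strictly admissible. □

Multiplying by the constant $1$ shows that the degree of an admissible function can always be raised, and that this preserves strictness. Also, if $U$ and $V$ are admissible of degree $1$, then $L_p(U,V)$ is admissible of degree $1+p$. It is strict if either $U$ or $V$ is strict.

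**Lemma 2.** *Let $f\in\mathcal C(\nu)$ with $\nu\ge1$. Then $f/k^\nu$ is bounded. If $H$ is admissible of degree at most $\nu$ and $b>0$, then*

$$D(\mu)=\mathbb E\big[k_\mu^b/H\big]$$

*satisfies $D(y)\ge\min\{D(x),D(z)\}$ for $x<y<z$. The inequality is strict if $H$ is strictly admissible.*

*Proof.* Write $\psi=f^{[\nu]}$. The measure $f(a)\,da$ is proportional to $(1-t^2)^{\nu-1}\psi^{-2\nu}dt$. If $\inf\psi=0$, convexity gives $\psi(t)\le C|t-t_0|$ on one side of some $t_0\in[-1,1]$. This contradicts integrability. Thus $\inf\psi>0$, which is the first claim.

Raise the degree of $H$ to $\nu$ and put $h=f/H$. Then

$$h^{1/(2\nu)}=H^{[\nu]}/\psi.$$

A positive concave function on $(-1,1)$ is bounded, so $h$ is bounded. Its superlevel sets have the form $\{H^{[\nu]}-\lambda\psi\ge0\}$ with $\lambda>0$, and these are intervals. So $h$ is unimodal, where monotone functions are included.

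Ibragimov's theorem [16] says that the convolution of a unimodal density with a log-concave density is unimodal. Since $k^b$ is log-concave, truncating $h$ and passing to the limit shows that $D=k^b*h$ is unimodal.

The function $D$ is real analytic. If $D(y)=\min\{D(x),D(z)\}$, unimodality makes $D$ constant on an interval, and hence everywhere. The two limits $h(\pm\infty)$ then both equal $D/\int k^b$. A unimodal function with equal limits is everywhere at least that limit, so $h$ is constant almost everywhere. This makes $H^{[\nu]}$ proportional to the convex function $\psi$, which is impossible if $H$ is strictly admissible. □

The bound on $f/k^\nu$ makes all expectations in the proof of Theorem 1 finite. The next lemma allows two comparisons to use different weights.

**Lemma 3.** *Let $f\in\mathcal C(\nu)$ with $\nu\ge1$, let $b>0$, and let $x<y<z$. Let $H_x$ and $H_z$ be strictly admissible of degree at most $\nu$. Suppose that*

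$$H_z\ge H_x\ \text{ wherever }k_z>k_y,\qquad H_x\ge H_z\ \text{ wherever }k_x>k_y.\tag{7}$$

*Then*

$$\max\left\{\mathbb E\frac{k_y^b-k_x^b}{H_x},\ \mathbb E\frac{k_y^b-k_z^b}{H_z}\right\}>0.$$

*Proof.* Let $H=\max(H_x,H_z)$, which is strictly admissible of degree $\nu$. Pointwise,

$$\frac{k_y^b-k_z^b}{H_z}\ge\frac{k_y^b-k_z^b}{H}.$$

Indeed, where the numerator is nonnegative we use $H\ge H_z$, and elsewhere (7) gives $H=H_z$. The same holds with $x$ in place of $z$. The two expectations are therefore at least $D(y)-D(x)$ and $D(y)-D(z)$. By Lemma 2, one of these is positive. □

### B. The Best Windows Are Nested

**Lemma 4.** *Let $f\in\mathcal C(\nu)$ with $\nu\ge1+p$. Every best window of length $q$ is contained in every best window of length $q+1$. In particular, $G_q$ is a best window of length $q$.*

*Proof.* For $l\le r<Q$, put

$$\Delta(l,r)=\Phi([l,r])-\Phi([l+1,r+1]).$$

We first show that, when $r+2\le Q$,

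$$\Delta(l,r)\ge0\quad\Longrightarrow\quad\Delta(l,r+1)>0.\tag{8}$$

Let $x=\mu_l$, $y=\mu_{r+1}$, and $z=\mu_{r+2}$. Let $B=J_{[l+1,r]}$, with $B=0$ if $l=r$. Define

$$M(\mu)=\mathbb E\Psi_p(B+k_y+k_\mu),\qquad R=\Psi_p(B+k_x)-\Psi_p(B+k_y).$$

Then $\Delta(l,r)=\mathbb ER$ and $\Delta(l,r+1)=M(x)-M(z)$. Set

$$\gamma=\frac{B+k_y}{B+2k_y}\in(0,1),\qquad s=\frac{k_x-k_y}{B+k_y}.$$

We have $\Psi_p(uv)-\Psi_p(u)=u^{-p}\Psi_p(v)$, and concavity gives $\Psi_p(1+\gamma s)\ge\gamma\Psi_p(1+s)$. Hence

$$\Psi_p(B+k_y+k_x)-\Psi_p(B+2k_y)=(B+2k_y)^{-p}\,\Psi_p(1+\gamma s)\ge\gamma^{1+p}R.$$

Every item in $B$ is easier than $y$, so $B/k_y$ and $\gamma$ are nonincreasing in $a$. The function $R$ is positive below $a_0=(x+y)/2$ and negative above it. Thus $\gamma^{1+p}R\ge\gamma(a_0)^{1+p}R$. Taking expectations gives $M(x)\ge M(y)$.

Next, (5) gives, for $\mu\in\{x,z\}$,

$$M(y)-M(\mu)=\mathbb E\frac{k_y-k_\mu}{H_\mu},\qquad H_\mu=L_p(B+2k_y,\ B+k_y+k_\mu).$$

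These weights are strictly admissible of degree $1+p$. They satisfy (7), by (6) and the monotonicity of $L_p$. Lemma 3 yields $M(y)>\min\{M(x),M(z)\}$. Since $M(x)\ge M(y)$, we obtain $M(z)<M(y)\le M(x)$. This proves (8).

Reflecting abilities and difficulties preserves $\mathcal C(\nu)$. It turns (8) into the implication $\Delta(l,r)\le0\Rightarrow\Delta(l-1,r)<0$. By contraposition, for $l<r$,

$$\Delta(l,r)\ge0\quad\Longrightarrow\quad\Delta(l+1,r)>0.\tag{9}$$

Now let $[l,r]$ and $[l',r']$ be best windows of lengths $q$ and $q+1$, and suppose that the second does not contain the first. By reflection we may assume $l'>l$, so that $r'\ge r+2$. Optimality of $[l,r]$ gives $\Delta(l,r)\ge0$. Applying (8) repeatedly, and then (9), gives $\Delta(l'-1,r'-1)>0$. So $[l',r']$ is improved by a shift to the left, a contradiction.

The claim about $G_q$ follows by induction on $q$. □

### C. Proof of Theorem 1(ii)

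The case $q=1$ is immediate. For $q\ge2$, we use the fractional relaxation of [10], [11]. Let $w$ maximize $\mathbb E\Psi_p(J_w)$, where

$$J_w=\sum_iw_ik_{\mu_i},\qquad w\in[0,1]^Q,\qquad\sum_iw_i=q.$$

The partial derivative in $w_i$ is $D(\mu_i)$, where $D(\mu)=\mathbb E[k_\mu/J_w^{1+p}]$. At least two weights are positive, so $J_w^{1+p}$ is strictly admissible of degree $1+p$.

Suppose that $i<j<i'$ and $w_i,w_{i'}>0$. Lemma 2 gives $D(\mu_j)>\min\{D(\mu_i),D(\mu_{i'})\}$. If $w_j<1$, moving a little weight to $j$ from $i$ or $i'$ would improve $w$. Hence $w_j=1$.

The support of $w$ is therefore a window whose interior items have weight one. Its two end weights are positive, so it has at most $q+1$ items. Enlarge it to a window $W$ with exactly $q+1$ items. Then $J_w\le J_W$, and Lemma 4 gives

$$\max_{|S|=q}\Phi(S)\le\mathbb E\Psi_p(J_w)\le\Phi(W)\le\Phi(G_{q+1}).\qquad\square$$

### D. Proof of Theorem 1(i)

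The exponent $3/2$ enters through the following inequality.

**Lemma 5.** *If $0<u<v<w$ and $s\ge u+v+w$, then*

$$(w^{3/2}-v^{3/2})\log\frac{s-u}{s-v}\ \ge\ (v^{3/2}-u^{3/2})\log\frac{s-v}{s-w}.$$

*Proof.* By homogeneity, assume $uv+vw+wu=3$. Then $P=u+v+w\ge3$ and $uvw\le1$. Let $d_c$ be the second divided difference of $r\mapsto r^c$ at $u,v,w$. Convexity gives $d_{3/2}>0$. Put $\rho=d_{5/2}/d_{3/2}$.

Write

$$\log\frac{s-u}{s-v}=\int_s^\infty\frac{v-u}{(r-u)(r-v)}\,dr,$$

and treat the other logarithm in the same way. The left side of the claimed inequality minus the right side becomes

$$(v-u)(w-v)(w-u)\,d_{3/2}\int_s^\infty\frac{r-\rho}{(r-u)(r-v)(r-w)}\,dr.\tag{10}$$

To bound $\rho$, let $e_1,e_2,e_3$ be the elementary symmetric functions of $\sqrt u,\sqrt v,\sqrt w$. The polynomial

$$(x^3-e_1x^2+e_2x-e_3)(x^2+e_1x+e_1e_3/e_2)$$

vanishes at these three numbers and has no $x^4$ or $x$ term. Its $x^3$ coefficient is $-(e_1^2-e_2-e_1e_3/e_2)$. Taking the second divided difference in the variable $r=x^2$ gives

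$$\rho=e_1^2-e_2-e_1e_3/e_2.$$

Since $e_1^2=P+2e_2$, $e_2^2=3+2e_1e_3$, and $\sqrt3\le e_2\le3$, it follows that

$$\rho=P+\tfrac12(e_2+3/e_2)\le P+2.$$

It therefore suffices to show that the integral in (10) is nonnegative with $P+2$ in place of $\rho$. That integral increases in $s$ on $[P,P+2]$ and is positive for larger $s$, so we may take $s=P$. Substituting $r=P+2x$ gives a positive multiple of $\int_0^\infty(x-1)/g(x)\,dx$, where

$$g(x)=x^3+Px^2+\frac{P^2+3}4\,x+\frac{3P-uvw}8.$$

Replacing $x$ by $1/x$ on $(0,1)$ gives

$$\int_0^\infty\frac{x-1}{g(x)}\,dx=\int_1^\infty(x-1)\left(\frac1{g(x)}-\frac1{x^3g(1/x)}\right)dx.$$

The last integrand is nonnegative, because for $x\ge1$,

$$x^3g(1/x)-g(x)=\frac{3P-uvw-8}8\,(x^3-1)+\frac{(P-1)(P-3)}4\,(x^2-x)\ge0.\qquad\square$$

We now prove the exchange inequality. Let $S$ be a test that is not a window. It contains items of difficulties $x<z$ and omits an item of difficulty $y\in(x,z)$. Put

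$$T=J_S+k_y,\qquad b=(3+p)/2,$$

and note that $T\ge k_x+k_y+k_z$. By (5), substituting $y$ for $\mu\in\{x,z\}$ changes $\Phi$ by

$$\mathbb E\big[\Psi_p(T-k_\mu)-\Psi_p(T-k_y)\big]=\mathbb E\frac{k_y^b-k_\mu^b}{H_\mu},$$

where

$$H_\mu=L_p(T-k_\mu,\ T-k_y)\cdot b\int_0^1\big(sk_y+(1-s)k_\mu\big)^{b-1}ds.$$

Both $T-k_\mu$ and $T-k_y$ are information functions of tests with at least two distinct items. By Lemma 1, $H_\mu$ is strictly admissible of degree

$$(1+p)+(b-1)=\tfrac32(1+p).$$

It remains to check (7). Suppose that $k_z>k_y$, so that $k_x<k_y<k_z$ by (6). If $p=0$, then

$$H_z=\frac{k_z^{3/2}-k_y^{3/2}}{\log\frac{T-k_y}{T-k_z}},\qquad H_x=\frac{k_y^{3/2}-k_x^{3/2}}{\log\frac{T-k_x}{T-k_y}},$$

and Lemma 5 gives $H_z\ge H_x$. If $p=1$, then $H_\mu=(T-k_\mu)(T-k_y)(k_y+k_\mu)$, and

$$H_z-H_x=(T-k_y)(k_z-k_x)(T-k_x-k_y-k_z)\ge0.$$

The case $k_x>k_y$ is symmetric.

By Lemma 3, one of the two substitutions strictly improves $S$. Every optimal test is therefore a window, and Lemma 4 completes the proof. □

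Adding a nonnegative constant or further item information functions to $T$ preserves both the admissibility of $H_\mu$ and the bound $T\ge k_x+k_y+k_z$. This proves Remark 3.

### E. Proof of Theorem 2

The function $\mu\mapsto\mathbb E\Psi_p(k_\mu)$ is strictly concave and tends to $-\infty$ in both directions, so $m$ is well defined. Translate so that $m=0$. Let $\mathbb E^*$ denote expectation under the density proportional to $fk^{-p}$. The first-order condition for $m$ is $\mathbb E^*t=0$. Moreover, $\mathbb E^*k=\kappa$ and $\mathbb E^*t^2=1-4\kappa$.

Uniformly in $a$ and in $|v|\le1$,

$$k_{\varepsilon v}/k=1+\varepsilon vt+\tfrac12\varepsilon^2v^2(1-6k)+O(\varepsilon^3).$$

Consider a test $S$ with difficulties $\varepsilon v_i$, where $|v_i|\le1$, and let bars denote averages over its items. Expanding $\Psi_p$ to second order gives

$$\omega_p(S)=|S|\,\omega_*\big(1+\varepsilon^2\Theta(S)+O(\varepsilon^3)\big),\qquad\Theta(S)=\eta\,\overline{v^2}-\zeta\,\bar v^{\,2}.\tag{11}$$

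Here $\omega_*$ is the value of one item of difficulty zero, the error is uniform in $S$, and

$$\eta=\tfrac12(1-6\kappa),\qquad\zeta=\tfrac12(1+p)(1-4\kappa).$$

*Part (i).* Take the bank $\{-\varepsilon,0,\varepsilon\}$. The unique best single item has difficulty $0$. The pair $\{-\varepsilon,\varepsilon\}$ has $\Theta=\eta$, and each other pair has $\Theta=\eta/2-\zeta/4$. The hypothesis is equivalent to $2\eta+\zeta>0$. For small $\varepsilon$, the unique best pair thus omits the best single item.

*Part (ii).* Here $0<\eta<\zeta$. Choose $v_0\in(0,1)$ and an integer $K\ge2$ such that

$$\eta(1+v_0)<2\zeta(v_0-2/K).$$

Let the bank contain $n$ items with $v=-1$, $n$ items with $v=1$, and $Kn$ items with $v=v_0$. Fix any ranking.

Suppose that fewer than $n/2$ of its first $2n$ items have $v=1$. Then at least a quarter of them have $v=v_0$, so this prefix has

$$\Theta\le\eta-\eta(1-v_0^2)/4.$$

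The test consisting of the $2n$ items with $v=\pm1$ has $\Theta=\eta$.

Otherwise, a fraction $\alpha\ge1/(2K)$ of the first $Kn$ items have $v=1$. Replace these by unused items with $v=v_0$. The new test has $\bar v\ge v_0-2/K$, so the replacement increases $\Theta$ by at least

$$\alpha(1-v_0)\big[2\zeta(v_0-2/K)-\eta(1+v_0)\big].$$

In both cases the gain is bounded below by a positive constant independent of $n$ and of the ranking. Fix $\varepsilon$ small. By (11), there is a fixed $c\in(0,1/2)$ such that some prefix, of length $s\in\{2n,Kn\}$, is beaten by a factor $1+3c$ by a test $S^*$ of the same length.

Keep a fraction $1/(1+c)$ of each of the three item types in $S^*$, rounding down. The three item information functions have bounded ratios, so the resulting test has value at least

$$\Big(\frac1{1+c}-O(1/n)\Big)\,\omega_p(S^*).$$

For large $n$, it still beats the prefix, and its length $q$ satisfies $n\le q\le s/(1+c)$. This proves the claim for large $n$, and hence for all $n$. The inequalities are strict and finite in number, so a small perturbation makes the difficulties distinct. □

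### F. Proof of Theorem 3

Let $\tilde J_S(a)=\frac12\big(J_S(a)+J_S(-a)\big)$. Since $|(\log J_S)'|\le1$,

$$\sqrt{J_S(a)J_S(-a)}\le\tilde J_S(a)\le\cosh(a)\sqrt{J_S(a)J_S(-a)}.$$

By the symmetry of $f$,

$$\mathbb E\log J_S\le\mathbb E\log\tilde J_S\le\mathbb E\log J_S+\mathbb E\log\cosh a.\tag{12}$$

The function $D(\mu)=\mathbb E[k_\mu/\tilde J_{R_q}]$ is even, and by Lemma 2 it is nonincreasing in $|\mu|$. For $|S|=q$, the inequality $\log u\le u-1$ gives

$$\mathbb E\log\frac{\tilde J_S}{\tilde J_{R_q}}\le\sum_{i\in S}D(\mu_i)-\sum_{i\in R_q}D(\mu_i)\le0.$$

Together with (12), this proves the upper bound.

For the lower bound, take $q=2$ and the difficulties $-M-2/M$, $M$, and $M+1/M$. Rank-Rasch selects the last two. As $M\to\infty$, we have $e^MJ_{R_2}\to2e^a$, while the test $S$ consisting of the first two items has $e^MJ_S\to2\cosh a$. The logarithms are dominated by a multiple of $1+|a|$, and $\mathbb Ea=0$. Hence $\omega_0(S)/\omega_0(R_2)\to\exp(\mathbb E\log\cosh a)$. □

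### G. Proof of Theorem 4

Translate so that $\mathbb Ea=0$. Write $J=J_S$, let $Y$ be the response vector, and let $h$ denote differential entropy.

*Lower bound.* The inverse logarithmic Sobolev inequality of Artstein-Avidan, Klartag, Schütt, and Werner [13] states that a smooth log-concave density $e^{-V}$ on $\mathbb R$ has entropy at most

$$\tfrac12\log(2\pi e)-\tfrac12\int e^{-V}\log V'',$$

provided the integrals involved are finite. Every posterior of $a$ has $V''=\sigma^{-2}+J$, which is bounded above and away from zero. Averaging over $Y$ and subtracting from $h(a)=\frac12\log(2\pi e\sigma^2)$ gives

$$2I(S)\ge\mathbb E\log(1+\sigma^2J)\ge\log\big(1+\sigma^2\omega_0(S)\big).$$

The second step uses the convexity of $u\mapsto\log(1+e^u)$.

*Upper bound.* We use Efroimovich's argument [14] in the variable $\xi=\int_0^a\sqrt{J(u)}\,du$. In this variable the responses have Fisher information $1$, and

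$$h(\xi)=\tfrac12\log\big(2\pi e\,\sigma^2\omega_0(S)\big).$$

The density of $\xi$ vanishes at the ends of its range. Its Fisher information is

$$\mathcal F=\mathbb E\left[\frac1J\left(\frac a{\sigma^2}+\frac{J'}{2J}\right)^2\right].$$

The posteriors of $\xi$ therefore have average Fisher information $1+\mathcal F$.

Stam's inequality [15] states that a density with Fisher information $\mathcal G$ has entropy at least $\frac12\log(2\pi e/\mathcal G)$. With Jensen's inequality, this gives $h(\xi\mid Y)\ge\frac12\log\big(2\pi e/(1+\mathcal F)\big)$. Hence

$$e^{2I(S)}\le\sigma^2\omega_0(S)(1+\mathcal F).$$

Since $|J'|\le J$, we have $e^{-|a|}\le J(a)/J(0)\le e^{|a|}$. It follows that

$$\sigma^2\omega_0(S)\,\mathcal F\le\sigma^2e^{\mathbb E|a|}\,\mathbb E\Big[e^{|a|}\big(|a|/\sigma^2+\tfrac12\big)^2\Big]=:C.$$

This proves (3).

Finally, let $G=G_q$ if $\sigma^2\le4/3$, or let $G=G_{q+1}$ if $\sigma^2\le2$. For $|S|=q$, Theorem 1 and (3) give

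$$e^{2I(S)}\le C+\sigma^2\omega_0(G)\le C+e^{2I(G)}.$$

Taking logarithms proves (4) and its version for $G_{q+1}$. □
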